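\documentclass[10pt,conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\boldsymbol{E}}
\newcommand{\Sh}{\boldsymbol{H}}

\title{The Entropy Cone Has Non-Shannon-Type Facets for 5 Variables and Infinitely Many for 512}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Since 1998, hundreds of non-Shannon-type information inequalities have been found by projecting polyhedral cones.
To our knowledge, none has been shown to define a facet of the entropy cone, the closure of the entropy region.
This work proves that a known $5$-variable inequality does.
It then gives a procedure that lifts the facets of any integer linear image of the entropy cone, enlarged by the nonnegative orthant, to facets of the entropy cone in more variables.
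As a result, the entropy cone of $512$ or more variables has infinitely many facets, and the iterated projection of Xu, Wang and Sun finds infinitely many of them.
For sufficiently many variables there is also a facet with an irrational normal direction, which no finite stage of that method finds.
The case of $4$ variables remains open.
\end{abstract}

\section{Introduction}
\label{sec_intr}

Let $N$ be a set of size $n$.
A family $(\xi_i)_{i\in N}$ of finite-valued random variables determines the vector of joint entropies $(H(\xi_I))_{\emptyset\ne I\subseteq N}$, measured in bits.
Denote the set of these vectors by $\Sh_N^{\textrm{ent}}$, and its closure by $\E_N$.
The closure is a full-dimensional convex cone \cite{ZY97}.
We call it the \emph{entropy cone}, and its points \emph{almost entropic}.
An information inequality is a linear functional that is nonnegative on $\E_N$.
The Shannon-type inequalities cut out a polyhedral cone $\Sh_N\supseteq\E_N$.

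Zhang and Yeung \cite{ZY98} proved that the inclusion is strict for $n\ge4$, and more non-Shannon-type inequalities followed \cite{MMRV02,DFZ06,Mat07}.
Xu, Wang and Sun \cite{XWS08} turned the search into a computation.
One adjoins copies of some variables, imposes the known inequalities, projects the resulting cone, and lists the facets of the projection.
They also proposed feeding each projection into the next, and asked how closely these outer bounds describe $\E_N$.
Many inequalities have since been found by projection \cite{DFZ11,Csi20,CC25}.

A facet of an outer bound need not survive the next computation.
Even the Zhang--Yeung inequality has been superseded \cite{DFZ11}.
A facet of $\E_N$ itself cannot be superseded, and it describes a full-dimensional piece of the boundary exactly.
We know of no earlier proof, for any $n$, that $\E_N$ has a facet other than those of Shannon type.
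It is known that $\E_N$ is not polyhedral for $n\ge4$ \cite{Mat07}, but a cone that is not polyhedral may have no facets at all.
Chen \cite{Che26} recently showed that linear images of $\E_N$ can be very general.
A facet of an image, however, may come from a face of $\E_N$ of large codimension.

This work shows that projection does produce facets of the entropy cone.
\begin{enumerate}
\item The inequality
\begin{equation}
\label{eq:five}
I(z;a)+I(z;b)+I(z;c)\le 2I(z;abc)+I(a;b|y)+I(c;y),
\end{equation}
which appears in Csirmaz \cite[Corollary 12]{Csi20}, defines a facet for $5$ or more variables (Theorem~\ref{thm_five}).
\item For $512$ or more variables there are infinitely many facets (Theorem~\ref{thm_inf}).
The iteration of \cite{XWS08}, with one auxiliary variable, reaches the $k$-th member of our sequence within $k+1$ rounds (Proposition~\ref{pro_sigma}).
\item For sufficiently many variables, some facet has a normal vector that is not proportional to a rational one (Theorem~\ref{thm_irr}).
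No rational polyhedral outer bound implies its inequality.
\end{enumerate}
The last two results follow from a general lifting theorem (Theorem~\ref{thm_lift}).
It makes the coefficients that are optimal within a given finite-dimensional family of inequalities into the coefficients of a facet.

\section{Entropy Cone and Its Facets}
\label{sec_cone}

In this section we fix notation and recall the tools that we need.

Variables are named by letters, and juxtaposition denotes union.
The symbols $H(\cdot|\cdot)$ and $I(\cdot\,;\cdot|\cdot)$ are applied to arbitrary set functions that vanish on $\emptyset$.
The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise.

\begin{defi}
A nonzero linear functional \emph{defines a facet} of a full-dimensional convex cone if it is nonnegative on the cone and its zeros in the cone span a hyperplane.
\end{defi}

\begin{lem}
\label{lem_facet}
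Let $f$ define a facet of $\E_N$.
If $f\ge0$ follows from finitely many information inequalities on $N$, then one of them is a positive multiple of $f$.
\end{lem}
\begin{proof}
By Farkas' lemma, $f$ is a positive combination of some nonzero members of the list.
Each of these vanishes at all zeros of $f$ in $\E_N$, so it is proportional to $f$.
The factor is positive because $\E_N$ is full-dimensional.
\end{proof}

The \emph{common bit} on a set $F$ is the entropy function $W\mapsto[W\cap F\ne\emptyset]$.
The common bits on the nonempty sets form a basis of the ambient space.
A function is \emph{modular} if it is a linear combination of common bits on singletons.
A functional is \emph{balanced} if it vanishes on modular functions.
The \emph{parity check} on a nonempty set $C$ is the entropy function
\[W\mapsto |W\cap C|-[C\subseteq W]\]
of a uniformly random binary word on $C$ of even weight, the other variables being constant.

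We use the following standard facts without comment.
The dimensions of sums of binary subspaces form an entropy function.
A point remains almost entropic if we delete a variable, adjoin a constant, adjoin the tuple formed by some variables, or condition on a variable.

\begin{lem}[tightening \cite{Cha03,MC16}]
\label{lem_tight}
If $h\in\E_N$ and $v\in N$, then $W\mapsto h(W)-[v\in W]\,\bigl(h(N)-h(N\setminus v)\bigr)$ is in $\E_N$.
\end{lem}

Tightening leaves unchanged every conditional mutual information of disjoint sets.

\begin{lem}[copying \cite{ZY98,DFZ06}]
\label{lem_copy}
Let $h\in\E_N$, $X\subseteq N$ and $z\in N\setminus X$.
Then $h$ has an almost entropic extension by a variable $z'$ such that $h(z'W)=h(zW)$ for all $W\subseteq X$, and $I(z';N\setminus X|X)=0$.
\end{lem}

We call $z'$ a copy of $z$ over $X$.
The lemma is usually stated for distributions, and passes to $\E_N$ on taking a convergent subsequence.

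\section{Theoretical Background}
\label{sec_thm}

In this section we construct functionals whose common zeros in the entropy cone span their whole kernel.
Throughout, $V$ is a finite set and $M=V\cup\{a,b,c,z\}$, where $a,b,c,z$ are four further variables.

\subsection{Two Estimates of a Conditional Entropy}

For $U\subseteq V$, put
\begin{align*}
\mu^+(U)&=H(U)+I(a;b|U)-I(z;a)-I(z;b)+I(z;abc),\\
\mu^-(U)&=H(U|c)-I(z;ab|c).
\end{align*}
Expansion into entropies gives the identities
\begin{align}
\mu^+(U)-H(U|z)&=I(a;b|Uz)+I(z;U|a)+I(z;U|b)+I(z;c|abU)-I(z;U|abc),\label{eq:up}\\
H(U|z)-\mu^-(U)&=I(c;U|z)+I(z;ab|cU)-I(z;U|abc).\label{eq:low}
\end{align}
In $\mu^\pm(U)$, the variable $z$ occurs only together with subsets of $abc$.
As in the inference rule of \cite{MMRV02}, we may therefore replace it by a copy $z'$ over $abc$.
The negative terms on the right of (\ref{eq:up}) and (\ref{eq:low}) then vanish, and
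\begin{equation}
\label{eq:sand}
\mu^-(U)\le H(U|z')\le\mu^+(U)\qquad\text{for all }U\subseteq V.
\end{equation}
Inequality (\ref{eq:five}) is the statement $\mu^-(y)\le\mu^+(y)$.

\subsection{Two Almost Entropic Points}

The next lemma supplies cases of equality in (\ref{eq:sand}).
Its distributions are of the kind that Mat\'u\v{s} and Studen\'y \cite{MS95} used to violate Ingleton's inequality.

\begin{lem}
\label{lem_points}
\begin{enumerate}
\item Some almost entropic function on $\{a,b,c,y\}$ satisfies
\[I(a;y|b)=I(c;y|a)=H(a|cy)=0,\qquad H(a|bc)>0.\]
\item For each $r\ge1$, some almost entropic function on $\{a,b,c,y_1,\dots,y_r\}$ has $y_1,\dots,y_r$ independent given $c$ and satisfies, for every $i$,
\[I(a;b|cy_i)=I(c;y_i|a)=I(c;y_i|b)=H(c|aby_i)=0,\qquad H(c|ab)>0.\]
\end{enumerate}
\end{lem}
\begin{proof}
1) Let $(a,c,y)$ take the values $000,001,100,101,110,111$ with weights $1,1,1,2,1,2$, and let $b=\min(c,y)$.
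Given $b=1$ everything is constant.
Given $b=0$, the values $00,01,10,11$ of $(a,y)$ have weights $1,1,2,2$.
Hence $I(a;y|b)=0$.
Given $a=0$ the variable $c$ is constant, and given $a=1$ the weights of $(c,y)$ are $1,2,1,2$.
Hence $I(c;y|a)=0$.
Given $b=c=0$ the weights of $(a,y)$ are $1,1,1,2$, so $I(a;y|bc)>0$.
After tightening at $a$ we have $H(a|cy)=H(a|bcy)=0$ and $H(a|bc)=I(a;y|bc)$.

2) Let $c$ be a fair bit.
Given $c$, let the $y_i$ be independent bits, each equal to $c$ with probability $2/3$.
Put $\epsilon=3^{-r}$.
Every word $(y_1,\dots,y_r)$ has conditional probability at least $\epsilon$.
With extra randomness we can therefore define an event $\mathsf E$ such that, for both values of $c$,
\[\Pr(\mathsf E|c)=\epsilon,\qquad \Pr(\mathsf E,\ \text{all }y_i=c\,|\,c)=\epsilon/3,\qquad \Pr(\mathsf E,\ \text{all }y_i=1-c\,|\,c)=2\epsilon/3.\]
Let $(a,b)=(0,1)$ on $\mathsf E$, and $(a,b)=(c,c)$ otherwise.

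Given $c$, one of $a,b$ is constant, so $I(a;b|cy_i)=0$.
If $a=1$, then $c=1$.
The event $a=0$ is the union of $\{c=0\}$ and $\{c=1\}\cap\mathsf E$, and $y_i=0$ has probability $2/3$ given either of them.
Thus $I(c;y_i|a)=0$, and symmetrically $I(c;y_i|b)=0$.
Off $\mathsf E$, the pair $ab$ determines $c$.
On $\mathsf E$, all $y_i$ coincide and are correlated with $c$.
Therefore $H(c|aby_i)=H(c|aby_1\cdots y_r)<H(c|ab)$.
Tightening at $c$ finishes the proof.
\end{proof}

\subsection{Normal Systems}

\begin{defi}
\label{def_normal}
A \emph{normal system} on $V$ consists of two families $\mathcal T$ and $\mathcal S$ of nonempty subsets of $V$, partitioned into nonempty classes $\mathcal T_1,\dots,\mathcal T_d$ and $\mathcal S_1,\dots,\mathcal S_d$, with the following properties.
\begin{itemize}
\item[(N1)] Each $T\in\mathcal T$ has a marked element $\hat T$ that lies in no other member of $\mathcal T$.
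\item[(N2)] Each $S\in\mathcal S$ has a marked element $\check S$ that lies in no other member of $\mathcal S$.
No member of $\mathcal T$ contains two of the elements $\check S$.
\item[(N3)] The functional $\sum_{T\in\mathcal T}\alpha_TH(T)-\sum_{S\in\mathcal S}\beta_SH(S)$ is balanced if and only if, for each $k$, all $\alpha_T$ with $T\in\mathcal T_k$ and all $\beta_S$ with $S\in\mathcal S_k$ have one common value.
\end{itemize}
The system determines the linear map $\mu=(\mu_1,\dots,\mu_d)$, where
\[\mu_k=\sum_{T\in\mathcal T_k}\mu^+(T)-\sum_{S\in\mathcal S_k}\mu^-(S).\]
\end{defi}

\begin{thm}
\label{thm_span}
For every normal system, $\E_M\cap\ker\mu$ spans $\ker\mu$.
\end{thm}
\begin{proof}
Put $Z=\E_M\cap\ker\mu$, and let $\Lambda=\sum_{\emptyset\ne W\subseteq M}\Lambda_WH(W)$ vanish on $Z$.
We must show that $\Lambda$ is a linear combination of the $\mu_k$.
Below, $U$ ranges over the nonempty subsets of $V$.
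By (N3), an almost entropic point lies in $Z$ whenever some modular function $g$ on $V$ satisfies
\begin{equation}
\label{eq:test}
\mu^+(T)=g(T)\quad(T\in\mathcal T),\qquad \mu^-(S)=g(S)\quad(S\in\mathcal S).
\end{equation}
This applies to the common bits on singletons, so $\Lambda$ and the $\mu_k$ are balanced.

\emph{Step 1: the form of $\Lambda$.}
If the parity check on $C$ lies in $Z$, then $\sum_{W\supseteq C}\Lambda_W=0$.
It does lie in $Z$ if $C$ is contained in none of the sets $abT$ ($T\in\mathcal T$), $cS$ ($S\in\mathcal S$) and $abcz$, because it then agrees with a modular function on every coordinate used by $\mu$.
Downward induction gives $\Lambda_C=0$ for all such $C$.

The parity checks on $aU$ and on $bU$ satisfy (\ref{eq:test}), with $g$ their restriction to $V$.
Downward induction on $U$ gives $\Lambda_{aU}=\Lambda_{bU}=-\Lambda_{abU}$.
Up to terms in $a,b,c,z$ alone, $\mu^+(U)$ equals $H(aU)+H(bU)-H(abU)$ and $\mu^-(U)$ equals $H(cU)$.
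Hence
\[\Lambda=\sum_U\bigl(\alpha_U\mu^+(U)-\beta_U\mu^-(U)+\gamma_UH(U)\bigr)+\Lambda_0,\]
where $\Lambda_0$ involves only $a,b,c,z$.
Here $\alpha_U=0$ unless $U$ is contained in a member of $\mathcal T$, and $\beta_U=0$ unless $U$ is contained in a member of $\mathcal S$.

\emph{Step 2: $\gamma=0$.}
For $F\subseteq V$, the common bit on $abczF$ has $\mu^+(U)=\mu^-(U)=0$ for all $U$, so it lies in $Z$.
Its value under $\Lambda_0$ does not depend on $F$.
Comparison with $F=\emptyset$ gives $\sum_{U\cap F\ne\emptyset}\gamma_U=0$ for all $F$.
Since the common bits form a basis, all $\gamma_U$ vanish.

\emph{Step 3: $\beta$ is supported on $\mathcal S$.}
Let $D\subseteq V$ contain no member of $\mathcal S$.
The common bit on $abz\cup(V\setminus D)$ has $\mu^+(U)=0$ and $\mu^-(U)=-[U\subseteq D]$, so it lies in $Z$.
Comparison with $D=\emptyset$ gives $\sum_{U\subseteq D}\beta_U=0$.
By upward induction, $\beta_D=0$ for every such nonempty $D$.
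So $\beta_U\ne0$ implies $S\subseteq U\subseteq S'$ for some $S,S'\in\mathcal S$, and (N2) forces $U=S$.

\emph{Step 4: $\alpha$ is supported on $\mathcal T$.}
Let $G_1,\dots,G_r$ be a list of nonempty subsets of $V$ that includes all members of $\mathcal T$.
For each $i$, give every variable in $G_i$ a new independent fair bit, and let $\eta_i$ be the sum of these bits modulo $2$.
Let $a=\min_i\eta_i$ and $b=\max_i\eta_i$, and let $c,z$ be constant.
The restriction $g$ of the entropy function to $V$ is modular.

If $U$ contains some $G_i$, then one of $a,b$ is constant given $U$, so $I(a;b|U)=0$.
Otherwise $U$ is independent of $(\eta_1,\dots,\eta_r)$, and $I(a;b|U)=I(a;b)>0$.
We have $\mu^+(U)=g(U)+I(a;b|U)$ and $\mu^-(U)=g(U)$, so (\ref{eq:test}) holds.
As $\Lambda$ is balanced, $\sum_U(\alpha_U-\beta_U)g(U)=0$.
Therefore, at this point,
\[I(a;b)\sum_{U\text{ contains no }G_i}\alpha_U+\Lambda_0=0.\]
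Both $I(a;b)$ and the value of $\Lambda_0$ depend only on $r$.
Compare the list $\mathcal T$ followed by a nonempty set $D$ with the list $\mathcal T$ followed by one of its own members.
It follows that the $\alpha_U$ sum to zero over those $U\supseteq D$ that contain no member of $\mathcal T$.
By downward induction, $\alpha_D=0$ whenever $D$ contains no member of $\mathcal T$.
Now (N1) shows that $\alpha$ is supported on $\mathcal T$.

\emph{Step 5: reduction to $\Lambda_0$.}
Evaluating $\Lambda$ at modular points with $a,b,c,z$ constant shows that $\sum_T\alpha_TH(T)-\sum_S\beta_SH(S)$ is balanced.
By (N3), $\Lambda-\Lambda_0$ is a combination of the $\mu_k$.
Thus $\Lambda_0$ vanishes on $Z$, and it remains to show that $\Lambda_0=0$.
Write
\[\Lambda_0=\Lambda_1+\theta H(z)+\sum_{\emptyset\ne W\subseteq abc}\theta_WI(z;W),\]
where $\Lambda_1$ involves only $a,b,c$.

The set $Z$ contains the common bits on $a$, $b$ and $c$, the parity checks on $ac$, $bc$ and $abc$, and the point of Step~4.
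In all of them $z$ is constant.
Their restrictions to $abc$ span the seven functions $W\mapsto[C\subseteq W]$ with $\emptyset\ne C\subseteq abc$.
Hence $\Lambda_1=0$.
The common bit on $z$ gives $\theta=0$.
The common bits on $abcz$, $bcz$, $acz$ and $abzV$ also lie in $Z$.
They give $\sum_W\theta_W=0$ and $\theta_a=\theta_b=\theta_c=0$.
Consequently
\begin{equation}
\label{eq:rest}
-\Lambda_0=\theta_{bc}I(z;a|bc)+\theta_{ac}I(z;b|ac)+\theta_{ab}I(z;c|ab).
\end{equation}

\emph{Step 6: the last three coefficients.}
Take the first point of Lemma~\ref{lem_points}.
Let $z$ duplicate $a$, let every $\check S$ duplicate $y$, and let the rest of $V$ be constant.
The right sides of (\ref{eq:up}) and (\ref{eq:low}) become $I(a;U|b)$ and $I(c;U|a)+H(a|cU)$.
The first is zero for every $U$, and the second is zero for $U\in\mathcal S$.
By (N2), condition (\ref{eq:test}) holds with $g(U)=H(y|a)\sum_S[\check S\in U]$.
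Of the three informations in (\ref{eq:rest}), only $I(z;a|bc)=H(a|bc)$ is nonzero.
So $\theta_{bc}=0$.
Exchanging $a$ and $b$ gives $\theta_{ac}=0$.

Finally take the second point of Lemma~\ref{lem_points}, with $r=|\mathcal T|$.
Let $z$ duplicate $c$, let the elements $\hat T$ be $y_1,\dots,y_r$, and let the rest of $V$ be constant.
The right side of (\ref{eq:low}) is zero for every $U$.
By (N1), each $T\in\mathcal T$ contains exactly one $y_i$, so the right side of (\ref{eq:up}) is zero for $U\in\mathcal T$.
Condition (\ref{eq:test}) holds with the modular function $g(U)=H(U|c)$.
Now only $I(z;c|ab)=H(c|ab)$ is nonzero in (\ref{eq:rest}), and so $\theta_{ab}=0$.
\end{proof}

\section{Lifting Procedure}
\label{sec_lift}

We now show that any list of integer functionals can be rewritten as a normal system.

\begin{thm}
\label{thm_lift}
Let $\ell=(\ell_1,\dots,\ell_d)$ be a list of nonzero linear functionals with integer coefficients on $n$ variables $N$, and put $\mathcal K=\ell(\E_N)+\mathbb R_{\ge0}^d$.
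There is an $m_0$ such that, on any set $M$ of $m\ge m_0$ variables, one can construct linearly independent integer functionals $\mu=(\mu_1,\dots,\mu_d)$ with these properties:
\begin{enumerate}
\item $\mu(\E_M)=\mathcal K$.
\item For $\lambda\in\mathbb R^d$, the functional $\sum_k\lambda_k\mu_k$ defines a facet of $\E_M$ if and only if $\lambda$ defines a facet of $\mathcal K$.
\end{enumerate}
If the $\ell_k$ are balanced, and are written with $t_+$ terms $+H(\cdot)$ and $t_-$ terms $-H(\cdot)$ in total, then one can take $m_0=n+5t_++3t_-+d+4$.
\end{thm}
\begin{proof}
If the $\ell_k$ are not all balanced, first adjoin a variable $o$.
Compose $\ell$ with tightening at every variable of $No$, followed by restriction to $N$.
The new functionals are integer and balanced.
Their image lies in $\ell(\E_N)$ by Lemma~\ref{lem_tight}.
It equals $\ell(\E_N)$, since tightening changes nothing when $o$ is the tuple of all the other variables.
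So we may assume that the $\ell_k$ are balanced.

Write each $\ell_k$ as a sum of terms $\pm H(\cdot)$, and transform it in three stages.
Every replacement uses new variables.
\begin{itemize}
\item Replace each positive term $H(A)$ by $H(Aq)+H(Aq')-H(Aqq')$.
On Shannon's cone this is at least $H(A)$.
\item Replace each negative term $-H(B)$ of the result by $H(pu)+H(pv)-H(Bpuv)$.
This is at least $H(p)-H(B)$.
\item Let $P_k$ be the set of all variables $p$ introduced for $\ell_k$, and add $H(u^*)-H(P_ku^*)$.
This is at least $-\sum_{p\in P_k}H(p)$.
\end{itemize}
Call the result $\ell_k'$.
The Shannon-type inequalities imply $\ell_k'\ge\ell_k$, with equality when the new variables are constant.
Let $V$ consist of $N$, the $5t_++3t_-+d$ new variables, and any number of unused variables.
Let $\mathcal T_k$ and $\mathcal S_k$ be the sets in the positive and the negative terms of $\ell'_k$.

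This is a normal system.
For (N1), mark $q$, $q'$, $u$, $v$ and $u^*$ in their positive terms.
For (N2), mark $u$ and $u^*$ in their negative terms.
For (N3), note first that each $\ell_k'$ is balanced.
Conversely, suppose that $\sum\alpha_TH(T)-\sum\beta_SH(S)$ is balanced.
The common bits on $u$ and on $v$ give $\alpha_{pu}=\alpha_{pv}=\beta_{Bpuv}$.
The common bit on $p$ then gives $\beta_{Bpuv}=\beta_{P_ku^*}$.
So $\beta$ is constant on $\mathcal S_k$.
The common bits on $q$, $q'$ and $u^*$ show that the remaining $\alpha_T$ with $T\in\mathcal T_k$ have the same value.

Let $\mu$ be the map of this system, and let $h\in\E_M$.
Take a copy $z'$ of $z$ over $abc$ and put $g=h(\cdot|z')\in\E_V$.
By (\ref{eq:sand}),
\begin{equation}
\label{eq:dom}
\mu_k(h)\ge\ell'_k(g)\ge\ell_k(g)\qquad(k=1,\dots,d).
\end{equation}
Hence $\mu(\E_M)\subseteq\mathcal K$.
Making all variables outside $N$ constant gives $\ell(\E_N)\subseteq\mu(\E_M)$.
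The common bit on a pair $uv$ introduced for $\ell_k$ is mapped to the $k$-th unit vector.
This proves 1) and the independence of the $\mu_k$.

By 1), the functional $\sum_k\lambda_k\mu_k$ is nonnegative on $\E_M$ exactly when $\lambda$ is nonnegative on $\mathcal K$.
By Theorem~\ref{thm_span}, the span of its zeros in $\E_M$ contains $\ker\mu$.
This span is therefore the full preimage of the span of the zeros of $\lambda$ in $\mathcal K$.
The two spans have the same codimension, which proves 2).
\end{proof}

\section{New Facets of the Entropy Cone}
\label{sec_res}

In this section we apply the two theorems.
We begin with the smallest normal system, and then lift two families of inequalities.

\subsection{A $5$-variable Facet}

\begin{thm}
\label{thm_five}
For every $m\ge5$, inequality (\ref{eq:five}) defines a facet of $\E_M$ that is not of Shannon type.
\end{thm}
\begin{proof}
Take $y\in V$, $d=1$ and $\mathcal T=\mathcal S=\{\{y\}\}$.
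This is a normal system with $\mu_1=\mu^+(y)-\mu^-(y)$.
The functional $\mu_1$ is nonnegative by (\ref{eq:sand}), and its zeros span a hyperplane by Theorem~\ref{thm_span}.
The elemental Shannon-type inequalities have at most four terms, and $\mu_1$ has more.
By Lemma~\ref{lem_facet} they do not imply $\mu_1\ge0$.
\end{proof}

A point in the relative interior of this facet satisfies every elemental inequality strictly.
Near such a point, the single inequality (\ref{eq:five}) describes $\E_M$ exactly.

\subsection{An Infinite Sequence of Facets}
\label{subsec_inf}

Consider fifteen variables: $X=x_1x_2x_3x_4$, $Y=y_1y_2y_3y_4$, $R=ste$, $R'=s't'e'$ and $w$.
Put $\Phi_X(w)=I(x_1;x_2|w)+I(x_3;x_4|w)$, and define $\Phi_Y$ likewise.
Let
\begin{align*}
\delta&=H(s|x_1)+H(s|x_2)+H(t|x_3)+H(t|x_4)-2H(st|X),\\
D&=\delta+I(R;Y)-I(st;X),\\
E&=\delta+2I(e;X|st)+\sum_{i=1}^4H(y_i|x_iR)-H(y_1y_2|XR)-H(y_3y_4|XR).
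\end{align*}
The \emph{mirror image} of an expression is obtained by exchanging $X$ with $Y$ and $R$ with $R'$.
Let $D'$ and $E'$ be the mirror images of $D$ and $E$.

\begin{lem}
\label{lem_step}
If $I(w;YR|X)=0$, then the Shannon-type inequalities imply
\[\Phi_Y(Rw)\le\Phi_X(w)+E,\qquad I(Rw;Y)\le I(w;X)+\Phi_X(w)+D.\]
\end{lem}
\begin{proof}
The difference $I(x_1;x_2|sw)-I(x_1;x_2|w)$ equals $H(s|x_1w)+H(s|x_2w)-H(s|w)-H(s|x_1x_2w)$.
Since $H(s|x_1x_2w)\ge H(s|Xw)=H(s|X)$,
\begin{equation}
\label{eq:s}
0\le I(x_1;x_2|sw)\le I(x_1;x_2|w)+H(s|x_1)+H(s|x_2)-H(s|w)-H(s|X).
\end{equation}
Conditioning also on $t$ raises $I(x_1;x_2|sw)$ by at most $I(t;X|sw)\le H(t|w)-H(t|sX)$.
The same bounds hold for $x_3,x_4$, with $s$ and $t$ exchanged.
Adding them gives $\Phi_X(stw)\le\Phi_X(w)+\delta$.
Conditioning on $e$ raises each of the two terms of $\Phi_X$ by at most $I(e;X|stw)\le I(e;X|st)$.
Finally,
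\begin{align*}
I(y_1;y_2|Rw)&\le I(x_1y_1;x_2y_2|Rw)\\
&\le I(x_1;x_2|Rw)+H(y_1|x_1R)+H(y_2|x_2R)-H(y_1y_2|XR),
\end{align*}
and likewise for $y_3,y_4$.
This proves the first inequality.

Use (\ref{eq:s}) to bound $H(s|w)$, and its analogue to bound $H(t|w)$.
As $H(s|X)+H(t|X)\ge H(st|X)$, we get
\[I(st;X|w)\le H(s|w)+H(t|w)-H(st|X)\le\Phi_X(w)+\delta.\]
By the hypothesis,
\[I(w;Y|R)\le I(w;XYe|st)=I(w;X|st)=I(w;X)+I(st;X|w)-I(st;X).\]
Adding $I(R;Y)$ gives the second inequality.
\end{proof}

Define
\[\ell_1=E+E',\qquad \ell_2=D+D'+\Phi_X(w)+\Phi_Y(w),\qquad \ell_3=I(w;X)+I(w;Y).\]
The next induction follows the pattern of Mat\'u\v{s} \cite{Mat07}.
What matters here is that the resulting coefficients are exact.

\begin{lem}
\label{lem_seq}
For every $k\ge0$, $\binom k2\ell_1+k\ell_2+\ell_3$ is an information inequality.
For every $j\ge1$, some entropy function has $(\ell_1,\ell_2,\ell_3)=4\bigl(1,-j,\binom{j+1}2\bigr)$.
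\end{lem}
\begin{proof}
Let $(D_i,E_i)$ be $(D,E)$ for odd $i$ and $(D',E')$ for even $i$.
We prove by induction that
\begin{equation}
\label{eq:ind}
I(w;X)+k\Phi_X(w)+\sum_{i=1}^k\bigl(D_i+(k-i)E_i\bigr)\ge0.
\end{equation}
The case $k=0$ is of Shannon type.
In (\ref{eq:ind}), $w$ occurs only with subsets of $X$.
Replacing it by a copy over $X$, we may assume that $I(w;YR|X)=0$.
The mirror image of the case $k-1$, with $Rw$ substituted for $w$, reads
\[I(Rw;Y)+(k-1)\Phi_Y(Rw)+\sum_{i=2}^k\bigl(D_i+(k-i)E_i\bigr)\ge0.\]
Lemma~\ref{lem_step} turns this into (\ref{eq:ind}).
The first assertion is the sum of (\ref{eq:ind}) and its mirror image.

For the second, we use subspaces.
Let $A=\mathbb F_2[\alpha,\phi]/(\alpha,\phi)^j$, which has dimension $\binom{j+1}2$.
Let $A_0$ be the span of the $j$ monomials of degree $j-1$.
It is the kernel of multiplication by $\alpha$, and also of multiplication by $\phi$.
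In $X=A\oplus A$ take
\[x_1=A\oplus0,\quad x_2=\{(v,\alpha v):v\in A\},\quad x_3=0\oplus A,\quad x_4=\{(\alpha v,v):v\in A\},\]
together with $s=A_0\oplus0$ and $t=0\oplus A_0$.
Define $y_i,s',t'$ in the same way in a second copy $Y$ of $A\oplus A$.
In $X\oplus Y$, let $e$ be the graph of $\phi:X\to Y$, let $e'$ be the graph of $\phi:Y\to X$, and let $w$ be the whole space.

Then $s\subseteq x_1\cap x_2$ and $t\subseteq x_3\cap x_4$, so $\delta=0$.
Also $e\cap X=s+t$ and $e\cap Y=0$.
Thus $I(e;X|st)=I(R;Y)=0$ and $D=-2j$.
The quotient by $e$ is identified with $Y$, and $x_i$ is mapped onto $\phi y_i$.
Hence $H(y_i|x_iR)=\dim A/\phi A=j$.
The image of $y_1+y_2=A\oplus\alpha A$ in $Y/\phi Y$ has dimension $2j-1$, and so does the image of $y_3+y_4$.
Therefore $E=4j-2(2j-1)=2$.
The mirror images have the same values.
Finally, $\Phi_X(w)=\Phi_Y(w)=0$ and $\ell_3=4\dim A$.
\end{proof}

\begin{thm}
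\label{thm_inf}
For every $m\ge512$ there are linearly independent integer functionals $\mu_1,\mu_2,\mu_3$ on $m$ variables such that each of the inequalities
\begin{equation}
\label{eq:facets}
\binom k2\mu_1+k\mu_2+\mu_3\ge0,\qquad k=2,3,\dots,
\end{equation}
defines a facet of $\E_M$.
These facets are distinct.
\end{thm}
\begin{proof}
The functionals $\ell_1,\ell_2,\ell_3$ are balanced.
The expressions $\delta$, $D$, $E$ and $\Phi_X(w)$ have $6$, $9$, $16$ and $4$ terms of each sign.
So $t_+=32+26+4=62$ and $t_-=32+26+2=60$.
Theorem~\ref{thm_lift} applies with $m_0=15+310+180+3+4=512$.

The vector $\lambda=\bigl(\binom k2,k,1\bigr)$ has positive entries, so it is nonnegative on $\mathcal K$ by Lemma~\ref{lem_seq}.
Moreover,
\begin{equation}
\label{eq:par}
\binom k2-kj+\binom{j+1}2=\frac{(j-k)(j-k+1)}2.
\end{equation}
Thus $\lambda$ vanishes at the points of Lemma~\ref{lem_seq} with $j=k-1$ and $j=k$, which are linearly independent.
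It defines a facet of $\mathcal K$, and (\ref{eq:facets}) defines a facet of $\E_M$.
No two of the vectors $\lambda$ are proportional, so the facets are distinct.
\end{proof}

We next recall the iteration of \cite{XWS08}, with one auxiliary variable.
Let $K$ be a polyhedral outer bound of $\E_M$.
On $m+1$ variables, impose the Shannon-type inequalities and all substituted forms of the inequalities of $K$.
Here we allow any tuple of variables to be substituted for each variable.
Impose also the equalities of Lemma~\ref{lem_copy} for the last variable, and project onto $M$.
Let $\sigma(K)$ be the intersection of these projections over all choices of the copy.
It is again a polyhedral outer bound, and it lies in $K$.

\begin{pro}
\label{pro_sigma}
For $m\ge512$ and $k\ge2$, the cone $\sigma^{k+1}(\Sh_M)$ satisfies inequality (\ref{eq:facets}) with index $k$.
\end{pro}
\begin{proof}
Condition every term of (\ref{eq:ind}) on a sixteenth variable $o$.
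The inductive step then needs one copy, of $w$ over $Xo$, one substituted form of the previous case, and Shannon-type inequalities.
So $\sigma^k(\Sh_M)$ satisfies the conditioned form of (\ref{eq:ind}).
In one more round, take a copy $z'$ of $z$ over $abc$, and substitute $z'$ for $o$ in this inequality and in its mirror image.
Their sum and (\ref{eq:dom}) give (\ref{eq:facets}).
The proof of (\ref{eq:dom}) uses only Shannon-type inequalities and the equalities of this copy.
\end{proof}

By Lemma~\ref{lem_facet}, each cone $\sigma^k(\Sh_M)$ satisfies only finitely many of the inequalities (\ref{eq:facets}).
For $m\ge512$ the iteration therefore never becomes stationary, and infinitely many of its rounds contribute a new facet of $\E_M$.

\subsection{An Irrational Facet}
\label{subsec_irr}

\begin{thm}
\label{thm_irr}
For every sufficiently large $m$ there are linearly independent integer functionals $\mu_1,\mu_2$ on $m$ variables such that $\mu_1+\rho\mu_2$ defines a facet of $\E_M$, where $\rho=(3-\sqrt5)/2$.
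\end{thm}

The proof expresses the ranks of the powers of a linear operator through a chain of copies.
The device of independent vectors joined by differences and masks is taken from Chen \cite{Che26}.
We need, in addition, a point at which the irrational bound is attained.

\begin{proof}
\emph{The variables.}
A \emph{track} $\mathbf A$ is a list of four variables $A,A',\partial A,\partial'A$.
In the intended model, $A$ and $A'$ are independent uniform vectors in a space with an operator $\alpha$, and $\partial A=A'-\alpha A$, $\partial'A=A-\alpha A'$.
We attach a nonnegative \emph{cost} to each track and to two kinds of relation between tracks.
\begin{itemize}
\item A track has cost $H(\partial A|AA')$.
\item The relation $\mathbf B=\alpha\mathbf A$ has cost
\begin{align*}
&H(B|A)+H(\partial B|\partial A)+I(\partial A;BB'|\partial B)\\
&\qquad+H(B|A',\partial A)+H(\partial A|A',B)+H(A'|B,\partial A).
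\end{align*}
\item The relation $\bigoplus_\nu\mathbf A^\nu\cong\bigoplus_\nu\mathbf B^\nu$ uses two new variables $T,T'$, called masks.
Write $A$ for the tuple of the $A^\nu$, and similarly for $B$, $\partial A$ and $\partial B$.
Let $\mathrm{TC}$ denote total correlation, the sum of the entropies minus the joint entropy.
The cost is
\begin{align*}
&\mathrm{TC}(T,A^1,A^2,\dots)+\mathrm{TC}(T,B^1,B^2,\dots)+H(A|BT)+H(B|AT)\\
&\qquad+H(\partial A|\partial B,T,T')+H(\partial B|\partial A,T,T').
\end{align*}
\end{itemize}
Take seven tracks $\mathbf X^0,\mathbf X^1,\mathbf X^2,\mathbf Y^1,\dots,\mathbf Y^4$, with the relations
\begin{gather*}
\mathbf X^1=\alpha\mathbf X^0,\qquad \mathbf X^2=\alpha\mathbf X^1,\qquad \mathbf Y^\nu\cong\mathbf X^1\ \ (\nu=1,2,3),\qquad \mathbf Y^4\cong\mathbf X^2,\\
\mathbf Y^1\oplus\mathbf Y^2\oplus\mathbf Y^3\cong\mathbf X^0\oplus\mathbf Y^4.
\end{gather*}
Let $U$ be the tuple of all unprimed variables of types $A$ and $T$, and let $\partial$ be the tuple of all variables of type $\partial A$.
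Let $U'$ and $\partial'$ be their primed counterparts.
Define $\Delta$ as the sum of $I(U;U')$, all the costs, and all the costs with primed and unprimed variables exchanged.

\emph{The chain.}
Fix an arbitrary joint distribution of these variables.
Draw $U_0$ with the law of $U$.
For $i\ge1$, draw $(U_i,\partial_i)$ conditionally on $U_{i-1}$ alone.
Do this so that $(U_{i-1},U_i,\partial_i)$ has the law of $(U,U',\partial)$ for odd $i$, and of $(U',U,\partial')$ for even $i$.
For each track, put
\[\chi_k(\mathbf A)=H(\partial_{1..k}A,\,A_k),\qquad \kappa_k(\mathbf A)=\chi_k(\mathbf A)-\sum_{i=1}^kH(A_i),\]
where $\partial_{1..k}A=(\partial_1A,\dots,\partial_kA)$.
Note that $\kappa_0(\mathbf A)=H(A)$ and $\kappa_1(\mathbf A)=H(\partial A|A')$.

Write $\approx$ for equality up to $(k+1)\Delta$ times an absolute constant.
The mutual information between $U_i$ and everything drawn at earlier steps is $I(U;U')\le\Delta$.
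Hence
\begin{equation}
\label{eq:sites}
H(Z_0,\dots,Z_k)\approx\sum_{i=0}^kH(Z_i)\qquad\text{for any subtuples $Z_i$ of $U_i$.}
\end{equation}
Also, if the conditional entropy of a variable given some members of a tuple occurs in a cost, adjoining that variable changes the entropy of the tuple by at most $\Delta$.

Consider a relation $\bigoplus\mathbf A^\nu\cong\bigoplus\mathbf B^\nu$.
By (\ref{eq:sites}), the sequences $T_{0..k},A^1_{0..k},A^2_{0..k},\dots$ have total correlation $\approx0$.
By the track costs, this remains true when $\partial_{1..k}A^\nu$ is adjoined to $A^\nu_{0..k}$.
Passing to subtuples cannot increase total correlation.
Therefore
\[\sum_\nu\chi_k(\mathbf A^\nu)\approx H(\partial_{1..k}A,A_k|T_{0..k})\approx H(\partial_{1..k}B,B_k|T_{0..k})\approx\sum_\nu\chi_k(\mathbf B^\nu),\]
where the middle step uses the four conditional entropies in the cost.
At each single index, the cost also gives $\sum_\nu H(A_i^\nu)=\sum_\nu H(B^\nu_i)+O(\Delta)$.
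So $\sum_\nu\kappa_k(\mathbf A^\nu)\approx\sum_\nu\kappa_k(\mathbf B^\nu)$.

Next consider a relation $\mathbf B=\alpha\mathbf A$.
Given $A_{k+1}$, each of $\partial_{k+1}A$ and $B_k$ determines the other up to $\Delta$.
Using also the cost $H(\partial B|\partial A)$, we obtain
\[\chi_{k+1}(\mathbf A)\approx H(A_{k+1})+H(\partial_{1..k}A,B_k)\approx H(A_{k+1})+\chi_k(\mathbf B)+J,\]
where $J=H(\partial_{1..k}A|\partial_{1..k}B,B_k)$.
On one hand,
\[J\le\sum_{i=1}^kH(\partial_iA|\partial_iB)\le\sum_{i=1}^kH(\partial_iA|B_{i-1}B_i)+k\Delta\le\sum_{i=1}^kH(A_i|B_i)+2k\Delta.\]
On the other hand,
\[J\ge H(\partial_{1..k}A|\partial_{1..k}B,B_{0..k})\approx H(\partial_{1..k}A|B_{0..k})\approx H(A_{1..k}|B_{0..k})\approx\sum_{i=1}^kH(A_i|B_i).\]
Since $H(A_i|B_i)=H(A_i)-H(B_i)+O(\Delta)$, it follows that $\kappa_{k+1}(\mathbf A)\approx\kappa_k(\mathbf B)$.

Write $\kappa_k=\kappa_k(\mathbf X^0)$.
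The seven relations now give $3\kappa_{k+1}\approx\kappa_k+\kappa_{k+2}$ for all $k\ge0$.
For the fixed distribution, $|\kappa_k|$ grows at most linearly in $k$.
As $0<\rho<1$ and $\rho^2-3\rho+1=0$,
\[\sum_{k\ge0}\rho^{k+1}(3\kappa_{k+1}-\kappa_k-\kappa_{k+2})=\kappa_1-\rho\kappa_0.\]
Hence there is an absolute integer constant $L$ with
\begin{equation}
\label{eq:irr}
|\kappa_1-\rho\kappa_0|\le L\Delta.
\end{equation}
Here $\kappa_0$, $\kappa_1$ and $\Delta$ are integer functionals of the original entropy vector.
So (\ref{eq:irr}) holds on the whole entropy cone.

\emph{A point of equality.}
For $j\ge1$, let $f_i=0$ for $i>j$, let $f_j=1$, and let $f_i=3f_{i+1}-f_{i+2}$ for $1\le i<j$.
Let $\alpha$ act on a binary space $W$ with $f_i$ nilpotent Jordan blocks of size $i$.
Then $\dim W\ge f_1\ge2^{j-1}$.
The spaces $\alpha W$ and $\alpha^2W$ have $f_{i+1}$ and $f_{i+2}$ blocks of size $i$.
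Comparing blocks, we find an injection $\psi:(\alpha W)^3\to W\oplus\alpha^2W$ that commutes with $\alpha$ and whose image has codimension $j$.

Take independent uniform vectors $X^0\in W$, $Y^1,Y^2,Y^3\in\alpha W$ and $Y^4\in\alpha^2W$.
Put $X^1=\alpha X^0$ and $X^2=\alpha^2X^0$.
Use the mask $T=B-\psi A$ for the last relation, and $T=B-A$ for the other four relations of that kind.
Let $U'$ be an independent repetition of $U$, and define $\partial$ and $\partial'$ as in the intended model.
Every cost vanishes, except that $\mathrm{TC}(T,X^0,Y^4)$ and its primed version equal $j$.
So $\Delta=2j$ and $\kappa_0=\dim W$, while all joint entropies are $O(\dim W)$.

Divide the entropy vector by $\dim W$ and take a limit point as $j\to\infty$.
This almost entropic point has $\Delta=0$ and $\kappa_0=1$.
By (\ref{eq:irr}) it has $\kappa_1=\rho$.

Apply Theorem~\ref{thm_lift} to $\ell_1=\kappa_1+L\Delta$ and $\ell_2=-\kappa_0$.
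The vector $(1,\rho)$ is nonnegative on $\mathcal K$ by (\ref{eq:irr}), and it vanishes at $(\rho,-1)\in\mathcal K$.
It defines a facet of $\mathcal K$, which completes the proof.
\end{proof}

The functional $\mu_1+\rho\mu_2$ is not proportional to a rational functional.
By Lemma~\ref{lem_facet}, no rational polyhedral outer bound implies it.
This includes every finite stage of both procedures of \cite{XWS08}, whatever the number of auxiliary variables.

\section{Discussion and Future Work}
\label{sec_dis}

Theorem~\ref{thm_lift} transfers statements about linear images of the entropy cone to statements about its facets.
Here is one more example.
Chen's preprint \cite[Theorem 4]{Che26} shows that for every computably enumerable set $G\subseteq\mathbb Q^d$ there are a set $N$ and an integer linear map $\ell$ such that $\ell(\E_N)$ is exactly the set of finite nonnegative combinations of elements of $G$.
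The following corollary is the only place where we use that result.

\begin{cor}
For some fixed $m$, there is a computable sequence of valid integer information inequalities on $m$ variables for which no algorithm decides which members define facets of $\E_M$.
\end{cor}
\begin{proof}
Let $G$ consist of the vectors $\bigl(1,-j,\binom{j+1}2\bigr)$ for which $j\ge1$ is odd, or $j=2i$ and the $i$-th Turing machine halts.
Apply Theorem~\ref{thm_lift} to the corresponding map $\ell$.
By (\ref{eq:par}), every $\binom k2\mu_1+k\mu_2+\mu_3$ with $k\ge2$ is valid.
It defines a facet exactly when both $j=k-1$ and $j=k$ occur in $G$.
For $k=2i$, this means that the $i$-th machine halts.
\end{proof}

Several questions remain.
We do not know whether the entropy cone of $4$ variables has any facet that is not of Shannon type.
If it has none, then no non-Shannon-type inequality obtained by projection onto $4$ variables describes a full-dimensional piece of the boundary, in contrast with Theorem~\ref{thm_five}.

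We have not tried to minimize the number $512$.
The inequalities of Lemma~\ref{lem_seq} use only $15$ variables, and the lifting accounts for the rest.
It would be interesting to know whether $5$ variables already give infinitely many facets.

Finally, Proposition~\ref{pro_sigma} and Theorem~\ref{thm_irr} concern the finite stages of the projection method.
For large $m$ these stages find infinitely many facets and miss at least one.
We make no claim here about whether the limits considered in \cite{XWS08} equal $\E_M$.

\end{document}
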